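\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cm}{c_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ninf}[1]{\|#1\|_\infty}

\title{A Short Proof of Global Convergence for\\ Orthogonalized Alternating Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharan and Valiant showed that Orthogonalized Alternating Least Squares, started at random, finds every factor of a sufficiently incoherent tensor. We give a short, self-contained proof of their theorem. It needs no estimate of the gap between the two largest initial correlations and no perturbation analysis of the Gram--Schmidt basis. Instead it uses the fact that a tie between two factors is unstable: the starting points that preserve a tie for $\tau$ steps lie in intervals of relative length $2^{-\tau}$. The same proof weakens the incoherence requirement for rank $k$ from $o(k^{-2})$ to order $1/(k\log k)$.
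\end{abstract}

\section{Introduction}

Low-rank tensor decomposition underlies many methods for learning latent variable models \citep{AGHKT14}, and in practice it is usually computed by Alternating Least Squares (ALS) \citep{KB09}. From a random start, several of the ALS estimates may be drawn to the same heavy factor. \citet{SV17} prevent this by orthogonalizing the estimates before each update, and call the result Orth-ALS.

Their main theorem concerns a symmetric tensor of dimension $d$ and rank $k$, whose factors have pairwise correlations at most $\cm$ and whose weights differ by a ratio of at most $\gamma$. It says that if $\gamma\cm=o(k^{-2})$, then Orth-ALS with periodic re-randomization recovers all the factors in $O(k(\log k+\log\log d))$ steps. The proof takes ten lemmas. Much of the work goes into showing that a random start favors one factor by a margin larger than all the cross terms, and into following that margin through the Gram--Schmidt process.

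In this paper we prove the theorem with three short lemmas, based on two observations. First, orthogonalization affects a column only through one $k\times k$ matrix, the Gram matrix of the projected factors, and a few lines show that this matrix is nearly diagonal. Each step therefore squares the weighted correlations, up to a small error. Second, this error has a small Lipschitz constant. It can move the set of starting points at which two factors stay tied, but cannot make that set much wider. A union bound over pairs of factors then suffices, and the only probability we need is a bound on the density and the tail of a single Gaussian.

Since no initial margin is required, the proof works as soon as $\gamma\cm$ is below a small constant times $1/(k\log k)$. For random factors with comparable weights, this allows rank $d^{1/2}$ in place of $d^{1/4}$, up to logarithmic factors.

Section~\ref{sec:back} reviews earlier work and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:alg} gives the algorithm and its guarantees. Section~\ref{sec:overview} explains the idea for orthogonal tensors. The complete proof is in Appendices~\ref{app:squaring} and~\ref{app:main}.

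\section{Background and Related Work}\label{sec:back}

We first discuss guarantees for ALS and its variants, and then the analyses of the tensor power method on which we draw.

\subsection{Alternating Least Squares}

The closest work is that of \citet{SV17}, whose proof is the only earlier one we know for this theorem. We keep their induction over the columns and their use of ratios of weighted correlations. Our Lemma~\ref{lem:decay} and our final error computation are condensed forms of steps in their proof.

Other results treat different settings. \citet{WL17} and \citet{HLY18} analyze simultaneous orthogonalized updates for orthogonal tensors, with specially designed initializations. \citet{HINW25} prove local convergence of standard ALS for orthogonal and incoherent tensors, and \citet{ASV25} study overparameterized ALS. Working with the span of the earlier columns, as we do, is standard in the analysis of subspace iteration.

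\subsection{Tensor Power Method}

For an orthogonal tensor, a power method step squares the weighted correlations, so the largest one takes over at a quadratic rate \citep[Lemma~5.1]{AGHKT14}. To tolerate perturbations, that paper uses many restarts to find a start with a large gap. For incoherent tensors, \citet{AGJ14} obtain a good start from an SVD.

\citet{BRV14} use stable manifolds to prove convergence from almost every start for orthogonally decomposable functions, and add random jumps to get running time bounds under perturbation. Our Lemma~\ref{lem:ties} is in the same spirit. It is an elementary finite-time version of the classical expansion argument behind the stable manifold theorem. We do not invoke any of these results in the proof.

\section{Notation}\label{sec:notation}

Throughout, $T=\sum_{i=1}^k w_i\,A_i\otimes A_i\otimes A_i$, where $k\ge2$ and the unit vectors $A_i\in\Real^d$ are the columns of a matrix $A$. We take $w_i>0$, since a sign can be absorbed into $A_i$. Let $\cm=\max_{i\ne j}|\ip{A_i}{A_j}|$ and $\gamma=w_{\max}/w_{\min}$. For $u\in\Real^d$,
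\[
T(I,u,u)=\sum_j w_j\ip{A_j}{u}^2A_j,\qquad T(u,u,u)=\sum_j w_j\ip{A_j}{u}^3 .
\]
For a vector $y$, we write $y^2$ for its entrywise square, $\|y\|$ for its Euclidean norm and $\ninf{y}$ for its largest absolute entry. For a matrix, $\ninf{\cdot}$ is the largest absolute row sum. A prime marks the value of a quantity one step later, and $\log$ is to base $2$.

\section{The Algorithm: Orth-ALS with Re-randomization}\label{sec:alg}

Algorithm~\ref{alg} is the iteration analyzed by \citet{SV17}. As in their proof, the three modes share one matrix of estimates.\footnote{Their theorem has to be read this way. If the modes are initialized independently, then even for a rank one tensor the output is $-A_1$ with probability $1/2$.} The first $m$ columns evolve without reference to the later ones, and column $m$ is drawn for the last time at step $(m-1)L$. A degenerate orthogonalization or normalization may be resolved arbitrarily. On the event we construct, none occurs for a column after its last draw.

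\begin{algorithm}[h]
\caption{Orth-ALS for a symmetric tensor}\label{alg}
\textbf{Input:} Tensor $T$, rank $k$, period $L$, number of steps $N$.
\begin{algorithmic}[1]
\FOR{$t=0,\dots,N-1$}
\STATE If $t=iL$ for an integer $0\le i<k$, draw $X_{i+1},\dots,X_k$ independently and uniformly from the unit sphere.
\STATE Let $Q_{1,t},\dots,Q_{k,t}$ be the Gram--Schmidt (QR) orthonormalization of $X_1,\dots,X_k$.
\STATE For each $i$, set $X_i$ to be $T(I,Q_{i,t},Q_{i,t})$, scaled to unit length.
\ENDFOR
\STATE \textbf{return} $\hat A_i=X_i$ and $\hat w_i=T(X_i,X_i,X_i)$ for each $i$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantees}

The parameter $n$ below sets the failure probability. The reader may take $n=k$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every $n\ge k$. Suppose that
\[
\gamma\cm\le\frac{1}{Ck\log n},\qquad L\ge C(\log n+\log\log d),\qquad N\ge kL .
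\]
Then with probability at least $1-C/n$, after relabelling the factors, the output of Algorithm~\ref{alg} satisfies, for every $i$,
\[
\|A_i-\hat A_i\|^2\le Ck\max\{\cm^2,1/d^2\},\qquad
\Big|1-\frac{\hat w_i}{w_i}\Big|\le C\max\{\cm,1/d\}.
\]
\end{theorem}

Taking $n=k$ gives Theorem~1 of \citet{SV17}. Their hypothesis $\gamma\cm=o(k^{-2})$ implies ours, the number of steps is $O(k(\log k+\log\log d))$, and our bound on the factors is smaller than theirs by a factor of $\gamma$. They write the period as $\log k+\log\log d$. We read this up to a constant factor, as their proof does. If $k$ stays bounded while $\gamma\cm\to0$, letting $n$ grow slowly still gives success probability $1-o(1)$.

Uniformly random factors have $\cm=O(\sqrt{\log d/d})$ with high probability, so the theorem covers them whenever $\gamma k=o(\sqrt d/\log^{3/2}d)$.

\subsection{Guarantees for the Tensor Power Method}

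The first column of Algorithm~\ref{alg} runs the tensor power method. The first phase of our induction therefore also proves Theorem~3 of \citet{SV17}, in the following form.

\begin{corollary}
If $n\ge k$ and $\gamma\cm\le1/(Ck\log n)$, then with probability at least $1-C/n$ the tensor power method, run for at least $C(\log n+\log\log d)$ steps from one uniformly random start, recovers one factor and its weight to the accuracy of Theorem~\ref{thm:main}.
\end{corollary}

Their Theorem~2, on the power method for random tensors of rank $o(d)$, is a separate result that we do not treat.

\section{Proof Overview: Orthogonal Factors}\label{sec:overview}

This section is motivation only. Suppose that the factors are orthonormal and that the first $m-1$ columns equal $A_1,\dots,A_{m-1}$. Let $u$ be column $m$ after orthogonalization, and put $y_j=w_j\ip{A_j}{u}$. Then $y_j=0$ for $j<m$, and up to normalization a step is $y'=y^2$. Two coordinates that are within a factor of $2$ after $\tau$ steps must have started with $|y_i/y_j|=1\pm O(2^{-\tau})$, which has probability $O(2^{-\tau})$. With $\tau=O(\log k)$ we can afford a union bound over all pairs and all columns. One coordinate is then well ahead, and $O(\log\log d)$ further squarings make the others negligible.

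For incoherent factors, the step has an error of relative size $\epsilon\approx\gamma k\cm$. An argument that uses only the size of this error needs an initial gap of order $\epsilon$ in each of the $k$ columns. That is the source of the condition $\gamma k^2\cm=o(1)$.

We compare two starts instead. If they differ in coordinate $i$ and both keep $i$ tied with $j$ for the lead, then their difference nearly doubles at each step, because the errors in the two runs nearly cancel. The difference stays bounded while the tie lasts, so it was $O(2^{-\tau})$ to begin with. The same union bound thus applies as in the orthogonal case.

\section{Conclusion}

Global convergence of Orth-ALS follows from two facts: each column performs perturbed squaring, and ties are unstable under perturbed squaring. Like the original analysis, ours handles one column at a time and needs fresh randomness for each. It would be interesting to know whether a similar expansion argument can handle all the columns together, without re-randomization.

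\appendix

\section{Convergence of perturbed squaring}\label{app:squaring}

This section is deterministic. Fix an integer $\tau\ge1$, let $\sigma=1/(10\tau)$, and let $0<\epsilon\le\sigma/24$. Fix a diagonal matrix $D$ with entries in $[0,1]$ and matrices $E_t$ with $\ninf{E_t}\le\epsilon$. A \emph{trajectory} is a sequence in $\Real^k$ satisfying
\begin{equation}\label{eq:square}
y^{(t+1)}=(D+E_t)\,(y^{(t)})^2 .
\end{equation}
Call $i$ a \emph{leader} of $y$ if $|y_i|>(1-\sigma)\ninf{y}$. A trajectory is \emph{admissible} if $y^{(0)}\neq0$ and $D_{ii}=1$ for every leader $i$ of $y^{(0)}$. We first show that a coordinate which falls behind dies out.

\begin{lemma}\label{lem:decay}
An admissible trajectory never vanishes, and a non-leader never becomes a leader. If $m$ is the only leader at time $\tau$, then $|y_j^{(t)}|\le15\epsilon|y_m^{(t)}|$ for all $j\ne m$ and all $t\ge\tau+2\log(\sigma^{-1}\ln(1/\epsilon))$.
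\end{lemma}

\begin{proof}
Suppose that $y\ne0$ and that $D_{ii}=1$ for all its leaders. Then $\ninf{y'}\ge(1-\epsilon)\ninf{y}^2>0$. For a non-leader $j$, the ratio $\beta=|y_j|/\ninf{y}\le1-\sigma$ satisfies
\[
\beta'\le\frac{\beta^2+\epsilon}{1-\epsilon}\le\beta^2+3\epsilon\le\max\{\beta^{3/2},15\epsilon\}.
\]
The last inequality is clear if $\beta^2\le12\epsilon$. Otherwise it follows from
\[
\beta^{3/2}-\beta^2\ge\beta^2(1-\beta)/2\ge\min\{\beta^2/4,\ \sigma/8\}\ge3\epsilon,
\]
where the minimum covers the cases $\beta\le1/2$ and $\beta\ge1/2$. So $j$ remains a non-leader, and the argument applies again to $y'$. After $s$ steps the ratio is at most $\max\{(1-\sigma)^{1.5^s},15\epsilon\}$, and the first term is at most $\epsilon$ once $s\ge2\log(\sigma^{-1}\ln(1/\epsilon))$.
\end{proof}

The next lemma shows that a lasting tie for the lead pins down the starting point.

\begin{lemma}\label{lem:ties}
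Let $y$ and $z$ be admissible trajectories, both having the distinct indices $i$ and $j$ as leaders at time $\tau$. Suppose that at time $0$ we have $y_j=z_j$, $y_iz_i>0$ and $\ninf{y-z}=|y_i-z_i|$. Then $|y_i^{(0)}-z_i^{(0)}|\le2^{-\tau}|y_i^{(0)}|$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:decay}, $i$ and $j$ are leaders at all times $t\le\tau$, and $D_{ii}=D_{jj}=1$. At each such time, rescale both vectors so that $y_j=z_j=1$. The updates become
\[
\lambda y'=(D+E)y^2,\qquad \mu z'=(D+E)z^2,\qquad\text{where } \lambda=1+(Ey^2)_j,\quad \mu=1+(Ez^2)_j .
\]
All entries are now at most $1+2\sigma\le1.2$ in absolute value, and $|y_i|,|z_i|\ge1-\sigma$. Also $y_i$ and $z_i$ have the same sign: this is assumed at time $0$, and afterwards both are positive.

Let $\Delta=\ninf{y-z}$ and $\delta=|y_i-z_i|$. Then $\ninf{y^2-z^2}\le(2+4\sigma)\Delta\le3\Delta$, so $|\lambda-\mu|\le3\epsilon\Delta$. Also $|\lambda-1|\le2\epsilon$. Subtracting the two updates at a time $t<\tau$ gives
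\[
y'-z'=D(y^2-z^2)+\xi,\qquad
\lambda\xi=\big((1-\lambda)D+E\big)(y^2-z^2)+(\mu-\lambda)z' .
\]
Hence $\ninf{\xi}\le(9\epsilon+6\epsilon)\Delta/(1-2\epsilon)\le\sigma\Delta$, and so
\[
\Delta'\le(2+5\sigma)\Delta,\qquad
\delta'\ge(2-2\sigma)\delta-\sigma\Delta\ge2\delta-5\sigma\Delta .
\]
Since $\Delta_0=\delta_0$, induction gives $\Delta_t\le(2+5\sigma)^t\delta_0$ and $\delta_t\ge\big(2^{t+1}-(2+5\sigma)^t\big)\delta_0$. As $(2+5\sigma)^\tau\le e^{1/4}2^\tau$, we get $\delta_\tau\ge2^{\tau-1}\delta_0$. But $\delta_\tau\le3\sigma$, so $\delta_0\le6\sigma2^{-\tau}\le2^{-\tau}|y_i^{(0)}|$. At time $0$ both vectors were rescaled by the same factor, so this is the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: convergence of Orth-ALS}\label{app:main}

Set
\[
\tau=\lceil5\log n\rceil,\qquad \sigma=\frac1{10\tau},\qquad
\Gamma=\min\{\gamma,n^3\},\qquad
\eta=\max\Big\{\cm,\frac1{dn^5}\Big\},\qquad
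\epsilon=2k\Gamma\eta .
\]
The cap on $\Gamma$ serves to keep the number of steps independent of $\gamma$. We may assume $n>C$, as the theorem is otherwise vacuous. Since $\epsilon\le\max\{2/(C\log n),\,2/n\}$, a large enough $C$ ensures $\epsilon\le\sigma/24\le1/240$. In particular,
\begin{equation}\label{eq:small}
81k\eta^2\le\eta/\Gamma\le1/2 .
\end{equation}

Let the loop of Algorithm~\ref{alg} run forever. Say that \emph{phase $m$ succeeds} if, after relabelling the factors $m,\dots,k$, we have $w_m\ge w_j/\Gamma$ for all $j>m$, and for all $t\ge mL-1$ we have $\ip{A_m}{Q_{m,t}}\ne0$ and
\begin{equation}\label{eq:lock}
\frac{|\ip{A_j}{Q_{m,t}}|}{|\ip{A_m}{Q_{m,t}}|}\le\min\Big\{9\eta,\ \frac{w_m}{w_j}\Big\}\qquad\text{for all } j\ne m .
\end{equation}
Condition on the draws of the first $m-1$ columns, and suppose that phases $1,\dots,m-1$ succeed. We will show that phase $m$ then fails with probability at most $4/n^2$. Scaling $T$ does not change the iterates, so in this phase we assume $\max_{j\ge m}w_j=\Gamma$. Then $w_l\ge1$ for all $l<m$.

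\subsection{Reducing to perturbed squaring}

For $t\ge(m-1)L$, let $P_t=I-\sum_{l<m}Q_{l,t}Q_{l,t}^T$ be the projection away from the first $m-1$ columns. Our conditioning fixes all these matrices. Write $A^TP_tA=J+F_t$, where $J$ is diagonal with $J_{jj}=0$ for $j<m$ and $J_{jj}=1$ for $j\ge m$.

\begin{lemma}\label{lem:proj}
Let $t\ge(m-1)L$.
\begin{enumerate}
\item If $u$ is in the range of $P_t$ and $l<m$, then $w_l|\ip{A_l}{u}|\le(\eta/\Gamma)\max_{j\ge m}w_j|\ip{A_j}{u}|$.
\item Every entry of $F=F_t$ satisfies $|F_{ij}|\le2\eta$ and $w_i|F_{ij}|\le2\Gamma\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $u$ is orthogonal to column $l$, which means that $\sum_jw_j\ip{A_j}{Q_{l,t-1}}^2\ip{A_j}{u}=0$. Isolating the term $j=l$ and using \eqref{eq:lock} for phase $l$ gives
\[
w_l|\ip{A_l}{u}|\le81k\eta^2\max_jw_j|\ip{A_j}{u}| .
\]
This holds for every $l<m$, so by \eqref{eq:small} the maximum is attained at some $j\ge m$, and part~1 follows.

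Taking $u=P_tA_j$ gives $w_l|F_{lj}|\le\eta$ for $l<m$ and every $j$. As $F$ is symmetric and $w_l\ge1$, also $|F_{jl}|=|F_{lj}|\le\eta$. For $i,j\ge m$,
\[
|F_{ij}|\le\cm+\sum_{l<m}|\ip{A_i}{Q_{l,t}}\ip{A_j}{Q_{l,t}}|\le\eta+81k\eta^2\le2\eta .
\]
Part~2 follows because $w_i\le\Gamma$ for $i\ge m$.
\end{proof}

For the rest of the phase we count time from step $(m-1)L$. Write the last draw of column $m$ as $g/\|g\|$, where $g\sim N(0,I_d)$ is independent of the earlier columns. Put $u_0=P_0g$ and $u_{t+1}=P_{t+1}T(I,u_t,u_t)$. As long as these vectors are nonzero, $Q_{m,t}=\pm u_t/\|u_t\|$. The correlations $a_j=\ip{A_j}{u_t}$ evolve by
\begin{equation}\label{eq:a}
a_i'=\sum_j(J+F_{t+1})_{ij}\,w_ja_j^2 .
\end{equation}
Let $v_j=\max\{w_j,1\}$ and $y_j=v_ja_j$. Then $y$ is a trajectory of \eqref{eq:square} with
\[
D_{ii}=J_{ii}\frac{w_i}{v_i},\qquad (E_t)_{ij}=v_i\,(F_{t+1})_{ij}\,\frac{w_j}{v_j^2}.
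\]
Since $w_j/v_j^2\le1$, Lemma~\ref{lem:proj} gives $|(E_t)_{ij}|\le2\Gamma\eta$, so $\ninf{E_t}\le\epsilon$. Neither $D$ nor $E_t$ depends on $g$.

\subsection{Showing that a single leader emerges}

In this subsection $a$ and $y$ denote the values at time $0$. The vector $(a_j)_{j\ge m}$ is a centered Gaussian. Its covariance is the corresponding block of $A^TP_0A=J+F_0$, which has diagonal entries at most $1$ and eigenvalues at least $1-2k\eta\ge1/2$. Each of its coordinates, given the others, is therefore a Gaussian of variance at least $1/2$, and has density at most $1$.

Choose $h\ge m$ with $w_h=\Gamma$. Let $\mathcal G$ be the event that $|a_h|\ge n^{-2}$ and $|a_j|\le n/2$ for all $j\ge m$. It fails with probability at most $2n^{-2}+2ke^{-n^2/8}\le3n^{-2}$.

On $\mathcal G$ the trajectory is admissible. Indeed $y_h\ne0$, and $D_{jj}\ne1$ only if $j<m$ or $w_j<1$. If $j<m$, then $|y_j|\le\ninf{y}/2$ by Lemma~\ref{lem:proj}. If $w_j<1$, then $\gamma>\Gamma$, so $\Gamma=n^3$ and $|y_j|=|a_j|\le n/2\le|y_h|/2$. In neither case is $j$ a leader.

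Now fix distinct $i,j\ge m$, and condition on $a_l$ for all $l\ge m$ other than $i$. Let $y$ and $z$ be two starts consistent with this conditioning. Part~1 of Lemma~\ref{lem:proj}, applied to the difference of the two vectors $u_0$, gives $\ninf{y-z}=|y_i-z_i|$. In particular $a_i$ determines the trajectory.

Consider the values of $a_i$ for which $\mathcal G$ holds and both $i$ and $j$ are leaders at time $\tau$. By Lemma~\ref{lem:ties}, those of a given sign lie in an interval of length $2^{-\tau}n/2$. Together they have probability at most $2^{-\tau}n\le n^{-4}$. We sum over the at most $n^2$ pairs. Except with probability $4/n^2$, the trajectory is admissible and has exactly one leader at time $\tau$.

\subsection{Completing the phase}

Assume this event, and relabel the leader as $m$. It was a leader at time $0$, so $D_{mm}=1$. Thus $1\le v_m=w_m\le\Gamma$, which gives $w_m\ge w_j/\Gamma$ for $j>m$. Since $1/\epsilon\le dn^5$, Lemma~\ref{lem:decay} shows that from some time $t_1=O(\log n+\log\log d)$ onwards, $a_m\neq0$ and
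\begin{equation}\label{eq:ahead}
v_j|a_j|\le15\epsilon\,w_m|a_m|\qquad\text{for all } j\ne m .
\end{equation}
This gives the bound $w_m/w_j$ in \eqref{eq:lock}. For the bound $9\eta$, let
\[
r=\max_{j\ne m}\frac{|a_j|}{|a_m|},\qquad p_j=\frac{w_ja_j^2}{w_ma_m^2}.
\]
By \eqref{eq:ahead}, $r\le15\epsilon\Gamma\le\Gamma$ and $p_j\le15\epsilon r$ for $j\ne m$. By \eqref{eq:a} and Lemma~\ref{lem:proj}, for every $i$,
\[
\Big|\frac{a_i'}{w_ma_m^2}-J_{ii}p_i\Big|\le2\eta(1+15k\epsilon r)=2\eta+15\epsilon^2r/\Gamma .
\]
So $|a_i'|/(w_ma_m^2)$ is at least $1/2$ for $i=m$, and at most $r/4+2\eta$ for $i\ne m$. Hence $r'\le r/2+4\eta$. At time $t_1$ we have $r\le15\epsilon\Gamma\le30n^7\eta$, so $r\le9\eta$ from time $t_1+\lceil\log(30n^7)\rceil$ onwards. This time is at most $L-1$ when $C$ is large, so phase $m$ succeeds.

It follows that all $k$ phases succeed with probability at least $1-4k/n^2\ge1-4/n$.

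\subsection{Bounding the final error}

Assume that all phases succeed, return to the original clock, and fix $m$. Define $p_j$ as above, with $a_j=\ip{A_j}{Q_{m,N-1}}$. The output $\hat A_m$ is the normalization of $A_m+R$, where $R=\sum_{j\ne m}p_jA_j$. By \eqref{eq:lock},
\[
p_j\le9\eta\qquad\text{and}\qquad (w_j/w_m)\,p_j\le1\qquad\text{for } j\ne m .
\]
The Gram matrix $A^TA$ has operator norm at most $1+k\cm\le2$, so $\|R\|^2\le162k\eta^2\le1/4$. Normalizing moves $A_m+R$ by at most $\|R\|$, and therefore
\[
\|\hat A_m-A_m\|^2\le4\|R\|^2=O(k\eta^2).
\]
For the weight, we have $\ip{A_m}{\hat A_m}=1-\|\hat A_m-A_m\|^2/2$. For $j\ne m$, since $\|A_m+R\|\ge1/2$, we have $|\ip{A_j}{\hat A_m}|\le2\big(p_j+(1+9k\eta)\cm\big)\le2p_j+4\cm$. Hence
\begin{align*}
\Big|1-\frac{\hat w_m}{w_m}\Big|
&\le\big|1-\ip{A_m}{\hat A_m}^3\big|+\sum_{j\ne m}\frac{w_j}{w_m}(2p_j+4\cm)^3\\
&=O\Big(k\eta^2+\sum_{j\ne m}p_j^2+k\gamma\cm^3\Big)=O(k\eta^2),
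\end{align*}
where the last step uses $\gamma\cm\le1$. Since $k\eta\le1$ and $\eta\le\max\{\cm,1/d\}$, both bounds of Theorem~\ref{thm:main} follow. \qed

\end{document}
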